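# AN EXACT CRITERION FOR WEAK CONVERGENCE OF THE SELF-ADAPTIVE BREGMAN HYBRID EXTRAGRADIENT METHOD WHEN A SOLUTION IS RETAINED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jantakarn and Kaewcharoen proposed a self-adaptive Bregman hybrid extragradient method and stated that it converges strongly for every initial step size. We show that this is guaranteed only if the initial step is at most the reciprocal of the Bregman–Lipschitz constant, because otherwise the first cuts can discard solutions. We then find the best possible convergence theorem for the runs that retain at least one solution. Let $f$ be a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded subsets of a reflexive Banach space. All such runs converge strongly if and only if the space is finite-dimensional. They all converge weakly if and only if $f$ has the same limiting behaviour, up to scaling, along all weakly null sequences. This criterion holds for powers of the norm of $\ell_p$. It fails for every such $f$ on $L^p[0,1]$, $p\ne2$, and for some strongly convex functions on $\ell_2$ with a Lipschitz, weakly sequentially continuous gradient.

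**Keywords.** Bregman distance; Counterexample; Hybrid extragradient method; Pseudomonotone equilibrium problem; Weak convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real reflexive Banach space $E$. For a bifunction $G:C\times C\to\mathbb R$, write $EP(G)$ for the solution set of the equilibrium problem

$$\text{find } p\in C \text{ with } G(p,y)\ge0 \text{ for all } y\in C.$$

Write $F(T)$ for the fixed point set of a mapping $T:C\to C$. We are concerned with finding a point of

$$\Omega=\bigcap_{i=1}^N EP(G_i)\cap\bigcap_{j=1}^M F(T_j).$$

In 1968, Haugazeau [10] obtained strong convergence by repeatedly projecting the starting point onto the intersection of two half-spaces. In 2003, Bauschke and Combettes [3] carried this hybrid construction over to Bregman distances. Anh [1] and Hieu, Muu and Anh [11] combined it with extragradient steps for pseudomonotone equilibrium problems. In all these results, every half-space contains the whole solution set.

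In 2018, Eskandani et al. [8] studied a Bregman extragradient method whose step size is restricted by a Bregman–Lipschitz constant $c$. In 2022, Jantakarn and Kaewcharoen [13] proposed a hybrid method with a self-adaptive step, so that $c$ need not be known. Their Theorem 3.6 asserts strong convergence for every initial step $\lambda_0>0$. However, a step that is too long is shortened only after it has produced a cut, and that cut can remove solutions. We show that the theorem holds for $\lambda_0\le1/c$ and that this bound is sharp. For any larger value, the next iterate may fail to exist.

It is natural to ask what remains true for arbitrary $\lambda_0$ if at least one solution survives the early cuts. For Bregman–Fejér monotone methods, the usual route to weak convergence is an argument of Opial type [16], for which weak sequential continuity of $\nabla f$ suffices; see [2, 6]. The answer here is different. Under Assumptions 2.1 and 2.2 below, we prove that all runs which retain a solution converge weakly if and only if

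$$w_n\rightharpoonup0,\quad w_n'\rightharpoonup0,\quad f(w_n)-f(w_n')\to0\quad\Longrightarrow\quad f(x+aw_n)-f(x+aw_n')\to0 \tag{1.1}$$

for all $x\in E$ and $a>0$. They all converge strongly if and only if $\dim E<\infty$. Weak sequential continuity of $\nabla f$ is neither necessary nor sufficient for (1.1). On $L^p[0,1]$ with $p\ne2$, no function satisfying Assumption 2.1 has property (1.1).

Our counterexamples use the idea of walking in short steps along a weakly null path and fitting the data to the walk. This idea is found in Genel and Lindenstrauss [9] and Hundal [12], and recently in Bauschke and Tung [4]. Those examples converge weakly, and they concern methods without a hybrid step. Bolte and Pauwels [5] constructed a special Legendre function on a square for which mirror descent does not converge. In our construction the space and the function are prescribed. The walk takes place near the horizon of a Bregman ball, as seen from a surviving solution.

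## 2. Preliminaries

**Assumption 2.1.** The function $f:E\to\mathbb R$ is Legendre and strongly coercive. On bounded sets, it is bounded, uniformly Fréchet differentiable and totally convex.

This is the setting of [13], and it is in force throughout. Put

$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

We use the following standard facts; see [7, 17, 18].

- **(F1)** $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$. Both maps are bounded and uniformly continuous on bounded sets.
- **(F2)** For bounded sequences, $D(u_n,v_n)\to0$ if and only if $\|u_n-v_n\|\to0$.
- **(F3)** $D(u,v)\to\infty$ if one argument stays bounded and the norm of the other tends to infinity.

The three point identity is

$$D(v,x)=D(v,z)+D(z,x)+\langle\nabla f(z)-\nabla f(x),v-z\rangle. \tag{2.1}$$

If $\nabla f(t)=\sum_j\alpha_j\nabla f(v_j)$ is a convex combination, then (2.1) gives

$$\sum_j\alpha_jD(p,v_j)=D(p,t)+\sum_j\alpha_jD(t,v_j). \tag{2.2}$$

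For a nonempty closed convex set $K$, the Bregman projection $z=proj^f_Kx$ minimizes $D(\cdot,x)$ on $K$. It is the only point of $K$ with $\langle\nabla f(z)-\nabla f(x),v-z\rangle\ge0$ for all $v\in K$.

A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *Bregman relatively nonexpansive* if it has two properties: $D(p,Tx)\le D(p,x)$ for $p\in F(T)$ and $x\in C$; and $v_n\rightharpoonup v$, $\|v_n-Tv_n\|\to0$ imply $v\in F(T)$.

**Assumption 2.2.** The set $\Omega$ is nonempty, each $T_j$ is Bregman relatively nonexpansive, and there is $c>0$ such that each $G=G_i$ satisfies, on $C$:

- **(A1)** $G(x,x)=0$;
- **(A2)** $G(x,y)\ge0$ implies $G(y,x)\le0$;
- **(A3)** $G(x,z)-G(x,y)-G(y,z)\le c\,(D(y,x)+D(z,y))$;
- **(A4)** $G(\cdot,y)$ is sequentially weakly upper semicontinuous;
- **(A5)** $G(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.

A *problem* means a set of data satisfying Assumption 2.2. As is well known, $\Omega$ is then closed and convex.

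**Definition 2.3.** The function $f$ is *asymptotically isotropic* if it satisfies (1.1).

For a norm, this resembles Kalton's property (M) [14], with the roles of the fixed vector and the weakly null sequence exchanged. We study it through types, in the sense of Krivine and Maurey [15].

Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on $\mathbb N$. For a weakly null sequence $w=(w_n)$, put

$$\tau_w(x,a)=\operatorname{Lim}f(x+aw_n).$$

By (F1), $\tau_w$ is convex and continuously Fréchet differentiable, with

$$\langle\nabla_x\tau_w(x,a),v\rangle=\operatorname{Lim}\langle\nabla f(x+aw_n),v\rangle,\qquad \partial_a\tau_w(x,a)=\operatorname{Lim}\langle\nabla f(x+aw_n),w_n\rangle .$$

Call $w$ *trivial* if $\operatorname{Lim}\|w_n\|=0$. In that case $\tau_w(x,a)=f(x)$. If $w$ is nontrivial and $a>0$, then

$$a\,\partial_a\tau_w(x,a)\ge\tau_w(x,a)-f(x)=\operatorname{Lim}D(x+aw_n,x)>0.$$

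Hence $\tau_w(x,\cdot)$ is an increasing bijection from $[0,\infty)$ onto $[f(x),\infty)$.

**Lemma 2.4.** *The following statements are equivalent, where $w,w'$ range over weakly null sequences.*

(i) *$f$ is asymptotically isotropic.*

(ii) *If $w$ is nontrivial, then for each $w'$ there is $\kappa\ge0$ with $\tau_{w'}(x,a)=\tau_w(x,\kappa a)$ for all $x\in E$ and $a\ge0$.*

(iii) *If $w,w'$ are nontrivial and $\tau_w(p,1)=\tau_{w'}(p,1)$, then $\tau_w$ and $\tau_{w'}$ have the same derivative at $(p,1)$.*

*Proof.* Assume (i), and choose $\kappa$ with $\tau_w(0,\kappa)=\tau_{w'}(0,1)$. Given $(x,a)$, pass to a subsequence along which the four relevant ultrafilter limits are ordinary limits. Applying (1.1) to $\kappa w$ and $w'$ gives (ii).

If (i) fails, passing to a subsequence gives $w,w'$ with $\tau_w(0,1)=\tau_{w'}(0,1)$ and $\tau_w(x,a)\ne\tau_{w'}(x,a)$ for some $x$ and $a>0$. Both sequences are then nontrivial, and (ii) would force $\kappa=1$. So (ii) fails.

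Under the hypothesis of (iii), the constant in (ii) must equal $1$. Thus (ii) implies (iii).

Finally, assume (iii). It suffices to prove (ii) for nontrivial $w'$. For $a>0$, define $b=b(x,a)>0$ by $\tau_w(x,b)=\tau_{w'}(x,a)$. By the implicit function theorem, $b$ is $C^1$. Applying (iii) to $bw$ and $aw'$ gives

$$\nabla_x\tau_w(x,b)=\nabla_x\tau_{w'}(x,a),\qquad b\,(\partial_a\tau_w)(x,b)=a\,(\partial_a\tau_{w'})(x,a).$$

Differentiating the equation that defines $b$, we obtain $\nabla_xb=0$ and $\partial_ab=b/a$. Therefore $b=\kappa a$ for a constant $\kappa$. □

## 3. Main Results

Fix $\mu\in(0,1)$ and weights $\alpha_n^j\in(0,1)$ with $\sum_{j=0}^M\alpha_n^j=1$ and $\liminf_n\alpha_n^0\alpha_n^j>0$ for $1\le j\le M$.

**Algorithm 3.1** ([13]). Given $x_0\in C$ and $\lambda_0>0$, compute

$$\begin{cases}
y_n^i=\arg\min\{\lambda_nG_i(x_n,y)+D(y,x_n):y\in C\},\\
z_n^i=\arg\min\{\lambda_nG_i(y_n^i,y)+D(y,x_n):y\in C\},\\
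i_n\in\arg\max_iD(z_n^i,x_n),\qquad \bar z_n=z_n^{i_n},\\
t_n=\nabla f^*\big(\alpha_n^0\nabla f(x_n)+\sum_{j=1}^M\alpha_n^j\nabla f(T_j\bar z_n)\big),\\
C_n=\{v\in C:D(v,t_n)\le D(v,x_n)\},\\
Q_n=\{v\in C:\ell_n(v)\ge0\},\qquad \ell_n(v)=\langle\nabla f(x_n)-\nabla f(x_0),v-x_n\rangle,\\
x_{n+1}=proj^f_{C_n\cap Q_n}x_0 .
\end{cases}$$

Put

$$S_n^i=D(y_n^i,x_n)+D(z_n^i,y_n^i),\qquad \Delta_n^i=G_i(x_n,z_n^i)-G_i(x_n,y_n^i)-G_i(y_n^i,z_n^i).$$

The next step size $\lambda_{n+1}$ is the minimum of $\lambda_n$ and the numbers $\mu S_n^i/\Delta_n^i$ with $\Delta_n^i>0$.

**Remark 3.2.** We have stated the hypotheses and the step rule in the form in which the proofs of [13] use them. The printed (A3) has $G$ in place of $D$, and the printed (A4) asks for continuity without specifying the weak topology. The printed step rule reverses the arguments of $D$ and tests $\Delta_n^i\ne0$. Our counterexamples are valid for both versions of (A4) and of the step rule.

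A run is *infinite* if no set $C_n\cap Q_n$ is empty. It *retains* $q\in\Omega$ if it is infinite and $q\in Q_n$ for all large $n$. By (2.1) and the characterization of projections,

$$\ell_n(v)=D(v,x_0)-D(x_n,x_0)-D(v,x_n),\qquad C_n\cap Q_n\subset Q_{n+1}. \tag{3.1}$$

The next lemma collects the standard part of the analysis; compare [8, 11, 13].

**Lemma 3.3.** *For every infinite run there is $n_0$ such that, for $n\ge n_0$ and $p\in\Omega$,*

$$D(p,x_n)-D(p,t_n)\ge\alpha_n^0D(t_n,x_n)+\sum_{j=1}^M\alpha_n^j\Big(D(t_n,T_j\bar z_n)+\frac{1-\mu}2S_n^{i_n}\Big). \tag{3.2}$$

*In particular, the sets $\Omega\cap Q_n$ increase for $n\ge n_0$. If the run retains a solution, then it is bounded, $D(x_n,x_0)$ increases to a finite limit, and all weak cluster points of $(x_n)$ lie in $\Omega$.*

*Proof.* Test the optimality condition for $y_n^i$ at $z_n^i$, and that for $z_n^i$ at $v\in C$. Adding the results and using (2.1), we get

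$$\lambda_nG_i(y_n^i,v)\ge D(v,z_n^i)-D(v,x_n)+S_n^i-\lambda_n\Delta_n^i. \tag{3.3}$$

For $v\in\Omega$, the left side is nonpositive by (A2).

The step sizes are nonincreasing and at least $\min\{\lambda_0,\mu/c\}$, so $\lambda_n/\lambda_{n+1}\to1$. Hence, for large $n$,

$$\lambda_n\Delta_n^i\le\mu\frac{\lambda_n}{\lambda_{n+1}}S_n^i\le\frac{1+\mu}2S_n^i. \tag{3.4}$$

Now (3.2) follows from (2.2) and (3.3). It gives $\Omega\subset C_n$, and therefore $\Omega\cap Q_n\subset Q_{n+1}$.

Suppose that $q$ is retained. By (3.1), $D(x_n,x_0)\le D(q,x_0)$ for large $n$, and

$$D(x_{n+1},t_n)\le D(x_{n+1},x_n)\le D(x_{n+1},x_0)-D(x_n,x_0).$$

Thus $(x_n)$ is bounded, $D(x_n,x_0)$ increases to a finite limit, and $t_n-x_n\to0$ by (F2) and (F3). The left side of (3.2) tends to zero, so $\bar z_n-x_n\to0$ and $T_j\bar z_n-x_n\to0$. Every weak cluster point is therefore fixed by each $T_j$.

The choice of $i_n$ gives $z_n^i-x_n\to0$ for all $i$. By (3.3) with $v=q$ and (3.4), we have $S_n^i\to0$, so $y_n^i-x_n\to0$. The same inequalities give $\liminf_nG_i(y_n^i,v)\ge0$ for every $v\in C$. We conclude by (A4). □

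**Proposition 3.4.** *If $\lambda_0\le1/c$, then the run is infinite and converges strongly to $p^*=proj^f_\Omega x_0$.*

*Proof.* Here $\lambda_n\Delta_n^i\le S_n^i$ for every $n$. By (3.3), (2.2) and induction, $\Omega\subset C_n\cap Q_n$ for all $n$. Thus

$$0\le D(p^*,x_n)\le D(p^*,x_0)-D(x_n,x_0).$$

By Lemma 3.3, $(x_n)$ has a weak cluster point in $\Omega$. Weak lower semicontinuity gives $\lim D(x_n,x_0)\ge D(p^*,x_0)$, so $x_n\to p^*$. □

**Remark 3.5.** Example 5.1 shows that $1/c$ cannot be increased. The gap in [13] is in its inequality (3.7), which uses $D(p,\bar z_n)\le D(p,x_n)$ for every $n$.

The algorithm can be repaired by replacing $C_n$ with $C$ whenever $\lambda_{n+1}<\mu\lambda_n$. This happens finitely often. At all other indices, the first inequality of (3.4) gives $\lambda_n\Delta_n^i\le S_n^i$. The preceding proof then applies for every $\lambda_0$. In the rest of the paper we study the unmodified algorithm.

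For weakly convergent sequences $\mathbf x=(p+w_n)$ and $\mathbf x'=(p'+w_n')$, with limits $p$ and $p'$, define

$$\widehat D(\mathbf x',\mathbf x)=\operatorname{Lim}_n\operatorname{Lim}_kD(p'+w_k',\,p+w_n).$$

Expanding $D$ gives

$$\widehat D(\mathbf x',\mathbf x)=\tau_{w'}(p',1)-\tau_w(p,1)-\langle\nabla_x\tau_w(p,1),p'-p\rangle+\partial_a\tau_w(p,1). \tag{3.5}$$

If $p\ne p'$, this number is positive, by (F2) and weak lower semicontinuity of the norm. Consider the condition

$$\widehat D(\mathbf x',\mathbf x)\,\widehat D(\mathbf x,\mathbf x')>\widehat D(\mathbf x,\mathbf x)\,\widehat D(\mathbf x',\mathbf x')\quad\text{whenever }p\ne p'. \tag{3.6}$$

With sums in place of products, (3.6) would read $\operatorname{Lim}\langle\nabla f(p+w_n)-\nabla f(p'+w_n'),p-p'\rangle>0$. This is the inequality used in Opial's argument for Bregman–Fejér sequences.

**Lemma 3.6.** *If $f$ is asymptotically isotropic, then (3.6) holds.*

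*Proof.* If $w$ or $w'$ is trivial, the right side of (3.6) vanishes. Otherwise, by Lemma 2.4(ii) and (3.5), we may replace $w'$ by $\kappa w$, with $\kappa>0$, without changing the four quantities. Then

$$\widehat D(\mathbf x',\mathbf x)=\operatorname{Lim}\big[D(p'+\kappa w_n,p+w_n)+\kappa\langle\nabla f(p+w_n),w_n\rangle\big]>\kappa\,\widehat D(\mathbf x,\mathbf x),$$

where strictness follows from $p\neq p'$ and (F2). Symmetrically, $\widehat D(\mathbf x,\mathbf x')>\kappa^{-1}\widehat D(\mathbf x',\mathbf x')$. Multiplying the two inequalities gives (3.6). □

**Lemma 3.7.** *If (3.6) holds, then every run that retains a solution converges weakly to a point of $\Omega$.*

*Proof.* Let $q$ be retained. By Lemma 3.3, it suffices to exclude two subsequences $\mathbf x,\mathbf x'$ with distinct weak limits $p,p'\in\Omega$. Let $\ell,\ell'$ be the pointwise ultrafilter limits of the affine functions $\ell_n$ along these subsequences. Since $D(x_n,x_0)$ converges, (3.1) gives

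$$\begin{aligned}\ell(p)&=-\widehat D(\mathbf x,\mathbf x),&\ell(p')&=-\widehat D(\mathbf x',\mathbf x)<0,\\ \ell'(p')&=-\widehat D(\mathbf x',\mathbf x'),\quad&\ell'(p)&=-\widehat D(\mathbf x,\mathbf x')<0.\end{aligned} \tag{3.7}$$

Each $v\in\Omega$ is either eventually in $Q_n$ or eventually outside $Q_n$. Hence $\ell\,\ell'\ge0$ on $\Omega$.

We claim that $\ell(q)>0$ and $\ell'(q)>0$. Choose $n\ge n_0$ with $q\in Q_n$ and $x_{n+1}\ne x_n$. Then $t_n\ne x_n$, so $D(q,t_n)<D(q,x_n)$ by (3.2). For small $\varepsilon>0$, it follows that

$$(1-\varepsilon)q+\varepsilon x_n\in C_n\cap Q_n\subset Q_{n+1}.$$

Since $\ell_{n+1}(x_n)<0$ by (3.1), we obtain $\ell_{n+1}(q)>0$. Thus $(1-\varepsilon)q+\varepsilon p'\in\Omega\cap Q_{n+1}$ for small $\varepsilon>0$, and $\ell$ is nonnegative at this point. As $\ell(p')<0$, this gives $\ell(q)>0$. The proof for $\ell'$ is the same.

Let $v\in\{p,p'\}$. On the segment $[q,v]\subset\Omega$, both $\ell$ and $\ell'$ start positive, end nonpositive, and never have opposite signs. They therefore vanish at the same point, so $\ell(v)/\ell(q)=\ell'(v)/\ell'(q)$. Consequently $\ell(p')\ell'(p)=\ell(p)\ell'(p')$. By (3.7), this contradicts (3.6). □

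We turn to the counterexamples. Let $\dim E=\infty$. Fix unit vectors $u\in E$ and $u^*\in E^*$ with $\langle u^*,u\rangle=1$, and put $L=\mathbb Ru$ and $Z=\ker u^*$. Fix $x_0\notin L$ and put $g=D(\cdot,x_0)$. Suppose that

$$\bar s>0,\qquad g(0)<\bar r<g(\bar su). \tag{3.8}$$

Let $\Pi$ be a closed square centred at $(\bar r,\bar s)$, of side at most $1$, all of whose points satisfy (3.8). For $(r,s)\in\Pi$, the *horizon* of the ball $\{g\le r\}$ seen from $su$ is

$$\mathcal H(r,s)=\{x:\ g(x)=r,\ \langle\nabla g(x),su-x\rangle=0\}.$$

On the open set $O$ where $\rho(x):=\langle\nabla g(x),u\rangle>0$, define

$$\nu(x)=\nabla g(x)/\rho(x),\qquad\sigma(x)=\langle\nu(x),x\rangle .$$

Thus the tangent hyperplane at $x$ to the level set of $g$ meets $L$ at $\sigma(x)u$.

**Lemma 3.8.** *The union of the horizons $\mathcal H(r,s)$, $(r,s)\in\Pi$, is a bounded subset of $O$ at positive distance from $L$. For each unit vector $\omega\in Z$, the set $\mathcal H(r,s)$ contains exactly one point $Y(\omega,r,s)=\xi u+a\omega$ with $a>0$. The map $Y$ is uniformly continuous.*

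*Proof.* Boundedness follows from coercivity. For $x=\xi u+a\omega\in\mathcal H(r,s)$, with $a\ge0$, convexity gives

$$s\rho(x)=\langle\nabla g(x),x\rangle\ge r-g(0).$$

So $\rho(x)$ lies between two positive constants, $\nu(x)$ is uniformly bounded, and $\sigma(x)=s$. From $s-\xi=a\langle\nu(x),\omega\rangle$ we get $\|x-su\|\le a(1+\|\nu(x)\|)$. Since $g(su)-r$ is bounded away from zero on $\Pi$, so are $\|x-su\|$ and $a$.

For existence, minimize $g$ over the ray from $su$ with direction $(\cos\theta)u+(\sin\theta)\omega$. By coercivity, the minimum is continuous in $\theta\in[0,\pi]$. It equals $g(su)>r$ at $\theta=0$ and is at most $g(0)<r$ at $\theta=\pi$. At an angle where it equals $r$, the minimizer is an interior point of the ray and belongs to $\mathcal H(r,s)$.

Now let also $x'=\xi'u+a'\omega'\in\mathcal H(r',s')$, and write $\nu=\nu(x)$, $\nu'=\nu(x')$. Since $\langle\nu-\nu',u\rangle=0$,

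$$a\langle\nu,x'-x\rangle+a'\langle\nu',x-x'\rangle=aa'\langle\nu-\nu',\omega'-\omega\rangle+(a'-a)(s-s').$$

Substitute $\langle\nu,x'-x\rangle=(r'-r-D(x',x))/\rho(x)$ and the symmetric formula. This yields

$$D(x',x)\le K\big(|r-r'|+|s-s'|+\|\omega-\omega'\|\big)$$

with a uniform constant $K$. Uniqueness and uniform continuity follow from (F2). □

Fix $\beta\in(0,1)$. For $\delta\geq0$, let $\varpi(\delta)$ be the supremum of

$$\big\|\nabla f^*\big(\nabla f(x)+\beta^{-1}(\nabla f(t)-\nabla f(x))\big)-x\big\|$$

over all $x,x'\in\{g\le\bar r+1\}$ and $t\in E$ with $\|x-x'\|\le\delta$ and $D(x',t)\le D(x',x)$. By (F1)–(F3), $\varpi$ is finite and $\varpi(\delta)\to0$ as $\delta\to0$. Call a pair $(x,x')$ of points of $O$ a *link* if

$$\langle\nu(x),x'-x\rangle=0,\qquad\sigma(x)-\sigma(x')>\varpi(\|x'-x\|)\,\|\nu(x')-\nu(x)\|. \tag{3.9}$$

Along a link, $\sigma$ decreases and $g$ increases by $D(x',x)>0$.

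**Lemma 3.9.** *Let $(r,s)\in\Pi$, let $X:[0,1]\to\mathcal H(r,s)$ be continuous, and let $\varepsilon>0$. There is a chain of links $X(0)=v_0,v_1,\dots,v_J$ with $\|v_k-X(k/J)\|<\varepsilon$ for all $k$.*

*Proof.* For $\eta\in E^*\setminus\{0\}$ and $r'>0$, let $P(\eta,r')$ be the unique maximizer of $\eta$ on $\{g\le r'\}$. It is characterized by $g(P)=r'$ and $\nabla g(P)=b\eta$ for some $b>0$. The multiplier $b$ is locally bounded above by (F1). It is locally bounded away from zero because $r'\le\|\nabla g(P)\|\,\|P-x_0\|$. For two such points,

$$\langle\eta_1-\eta_2,P_1-P_2\rangle=\frac{D(P_2,P_1)+r_1'-r_2'}{b_1}+\frac{D(P_1,P_2)+r_2'-r_1'}{b_2}.$$

Hence $P$ is continuous by (F2). The support function $H(\eta)=\langle\eta,P(\eta,r)\rangle$ is therefore $C^1$ away from $0$, with derivative $P(\eta,r)$. It is coercive because $g(0)<r$.

We first replace $X$ by a path along which $\sigma$ slowly decreases. Choose $s_1\in(0,s)$ with $g(s_1u)=r$, and put $\eta^\circ=\nu(s_1u)$. Then $H(\eta^\circ)=s_1$. Let $\mathcal A=\{\eta:\langle\eta,u\rangle=1\}$. For $\eta\in\mathcal A\setminus\{\eta^\circ\}$ and $s'>s_1$, the ray from $\eta^\circ$ through $\eta$ has exactly one point $\pi(\eta,s')$ where $H=s'$. By convexity, $H$ has positive derivative along the ray at that point. Thus $\pi$ is $C^1$.

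Take a $C^1$ path $\tilde\eta$ in $\mathcal A$ that is uniformly close to $\nu\circ X$ and has the same initial point. For small $\delta>0$, set

$$\eta(\theta)=\pi(\tilde\eta(\theta),s-\delta\theta),\qquad\tilde X(\theta)=P(\eta(\theta),r).$$

Since $H(\nu(X(\theta)))=s$, we can arrange that $\|\tilde X(\theta)-X(\theta)\|<\varepsilon/2$ on $[0,1]$. Moreover, $\tilde X(0)=X(0)$. Differentiating $H(\eta(\theta))=s-\delta\theta$ gives

$$\langle\eta'(\theta),\tilde X(\theta)\rangle=-\delta. \tag{3.10}$$

We now discretize. Put $\eta_k=\eta(k/J)$, $r_0=r$ and $v_k=P(\eta_k,r_k)$, where the radii are chosen inductively. All estimates below are uniform in $k$ as $J\to\infty$.

The map $(\theta,r')\mapsto P(\eta(\theta),r')$ is uniformly continuous on $[0,1]\times[r,r+2]$. For each $\zeta\in(0,1]$, the function

$$\langle\eta(\theta),P(\eta(\theta),r'+\zeta)-P(\eta(\theta),r')\rangle$$

has a positive minimum on $[0,1]\times[r,r+1]$. Hence there are numbers $\zeta_J\to0$ with the following property for large $J$. If $r_k\in[r,r+1]$, then

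$$r'\longmapsto\langle\eta_k,P(\eta_{k+1},r')-v_k\rangle$$

is positive at $r_k+\zeta_J$. It is nonpositive at $r_k$, so we may choose a zero $r_{k+1}\in[r_k,r_k+\zeta_J]$. Then $\|v_{k+1}-v_k\|=o(1)$, and convexity gives

$$0\le r_{k+1}-r_k\le\rho(v_{k+1})\langle\eta_{k+1}-\eta_k,v_{k+1}-v_k\rangle=o(1/J).$$

The induction therefore reaches $k=J$, with $r_k=r+o(1)$ and $v_k=\tilde X(k/J)+o(1)$.

Finally, $\nu(v_k)=\eta_k$, and (3.10) gives

$$\sigma(v_k)-\sigma(v_{k+1})=\langle\eta_k-\eta_{k+1},v_{k+1}\rangle=\frac{\delta+o(1)}J.$$

On the other hand, $\varpi(\|v_{k+1}-v_k\|)\|\eta_{k+1}-\eta_k\|=o(1/J)$. So (3.9) holds for large $J$. □

**Proposition 3.10.** *Let $(\omega_j)$ be a weakly null sequence of unit vectors in $Z$ with*

$$\|(1-\theta)\omega_j+\theta\omega_{j+1}\|\ge\tfrac14\qquad(0\le\theta\le1). \tag{3.11}$$

*Let $\lambda_0,\varepsilon>0$. There is a problem with $N=M=1$, with $C$ a ball and $T$ continuous, whose run from $x_0$ with weights $(1-\beta,\beta)$ has the following properties:*

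1. *it retains the solution $\bar su$, and $\Omega\subset C_n$ for all $n\ge1$;*
2. *it has no norm cluster point;*
3. *it has a subsequence with $\|x_{n_j}-Y(\omega_j,\bar r,\bar s)\|<\varepsilon$ for all large $j$.*

*Proof.* **Step 1: the sequence.** Shrink $\Pi$ so that $\|Y(\omega,r,s)-Y(\omega,\bar r,\bar s)\|<\varepsilon/2$ on $\Pi$ for all $\omega$. Start at $Y(\omega_1,\bar r,\bar s)$.

Suppose that we have reached $Y(\tilde\omega_j,r_j,s_j)$, where $(r_j,s_j)\in\operatorname{int}\Pi$ and $\|\tilde\omega_j-\omega_j\|\le1/(8j)$. Let $\omega_j(\theta)$ be the normalization of $(1-\theta)\tilde\omega_j+\theta\omega_{j+1}$, a vector of norm at least $1/8$. Apply Lemma 3.9 to the path $Y(\omega_j(\theta),r_j,s_j)$, with tolerance at most $1/j$. The functions $g,\sigma$ and the projection onto $Z$ along $L$ are continuous. For a small enough tolerance, the last point of the chain therefore has the required form with index $j+1$.

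Concatenating these chains gives an infinite chain of links in $\{g\le\bar r+1\}$, along which $\sigma\le\bar s$. The vectors $\omega_j(\theta)$ tend weakly to zero, uniformly in $\theta$. Hence the $Z$-components of the chain are weakly null. By Lemma 3.8, their norms have a positive lower limit. All weak cluster points thus lie on $L$, and the chain has properties 2 and 3.

Choose $\psi\in E^*$ with $\psi(u)=0$ and $\psi(x_0)=1$. After deleting finitely many terms, label the chain $x_1,x_2,\dots$, so that $x_n\notin L$ and $\psi(x_n)\le1/2$ for $n\ge1$. Let $\Sigma\subset L$ be a compact segment containing $0$, $\bar su$ and all weak cluster points.

**Step 2: the cuts.** Put $\nu_0=0$, $\nu_n=\nu(x_n)$ for $n\ge1$, and $d_n=\nu_{n+1}-\nu_n$. For all $n\ge0$ we have $\langle\nu_n,x_{n+1}-x_n\rangle=0$ and $g(x_n)<g(x_{n+1})$. Therefore

$$\langle d_n,x_{n+1}-x_n\rangle=\langle\nu_{n+1},x_{n+1}-x_n\rangle>0. \tag{3.12}$$

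The function $b\mapsto D(x_{n+1},\nabla f^*(\nabla f(x_n)+bd_n))$ thus has negative derivative at $0$. It tends to infinity as $b\to\infty$. Choose $b_n>0$ so that $t_n=\nabla f^*(\nabla f(x_n)+b_nd_n)$ satisfies $D(x_{n+1},t_n)=D(x_{n+1},x_n)$. Then

$$D(v,x_n)-D(v,t_n)=b_n\langle d_n,v-x_{n+1}\rangle\qquad(v\in E). \tag{3.13}$$

Set $\hat x_n=\nabla f^*(\nabla f(x_n)+\beta^{-1}b_nd_n)$. Let $n\ge1$ and $p\in L$. Then

$$\|\hat x_n-x_n\|\le\varpi(\|x_{n+1}-x_n\|),\qquad\langle d_n,p-x_{n+1}\rangle=\sigma(x_n)-\sigma(x_{n+1})>0.$$

By (2.1), (3.12) and (3.9),

$$\begin{aligned}D(p,x_n)-D(p,\hat x_n)&\ge\frac{b_n}\beta\langle d_n,p-\hat x_n\rangle\\&\ge\frac{b_n}\beta\big(\sigma(x_n)-\sigma(x_{n+1})-\|d_n\|\,\|\hat x_n-x_n\|\big)>0.\end{aligned}$$

Put $z_n=x_n$ for $n\ge1$. By (F3), we can choose $z_0\in L\setminus\Sigma$ so far away that

$$D(p,\hat x_n)<D(p,z_n)\qquad(p\in\Sigma) \tag{3.14}$$

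holds for $n=0$ as well.

**Step 3: the mapping.** Let $T_0=proj^f_\Sigma$, which is continuous because $\Sigma$ is compact. The points $z_n$ are distinct, lie outside $\Sigma$, and have no norm cluster point. By (3.14), there are numbers $\delta_n>0$ and disjoint closed balls $U_n$ centred at $z_n$, missing $\Sigma$ and with radii tending to zero, such that

$$\max\{D(p,\hat x_n),D(p,T_0v)\}\le D(p,v)-\delta_n\qquad(p\in\Sigma,\ v\in U_n).$$

Choose continuous functions $\chi_n:E\to[0,1]$ that equal $1$ at $z_n$ and vanish outside $U_n$. Define

$$Tv=\nabla f^*\big(\chi_n(v)\nabla f(\hat x_n)+(1-\chi_n(v))\nabla f(T_0v)\big)\quad\text{for }v\in U_n,$$

and $Tv=T_0v$ elsewhere. The balls form a locally finite family, so $T$ is continuous. It has bounded range, and $Tz_n=\hat x_n$. By (2.2), $D(p,Tv)\le D(p,v)$ for $p\in\Sigma$, with a gap of at least $\delta_n$ on $U_n$. Hence $F(T)=\Sigma$.

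Suppose that $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$. The gap prevents infinitely many $v_k$ from lying in a single ball. If infinitely many lie outside all the balls, their distances to $\Sigma$ tend to zero. Otherwise, $v$ is a weak cluster point of $(x_n)$. In both cases $v\in\Sigma$. Thus $T$ is Bregman relatively nonexpansive.

Let $C$ be a closed ball centred at $0$ whose interior contains $x_0$, all $z_n$ and the range of $T$.

**Step 4: the bifunction.** Put $y_0=\frac34x_0$ and $\phi=\max\{\psi-\frac12,0\}$. Choose $A_0,A_1\in E^*$ so that $A(x)=A_0+\psi(x)A_1$ satisfies

$$\lambda_0A(x_0)=\nabla f(x_0)-\nabla f(y_0),\qquad\lambda_0A(y_0)=\nabla f(x_0)-\nabla f(z_0).$$

Take $K>0$ with $|\langle A(x),y\rangle|\le K$ on $C\times C$, and set

$$G(x,y)=\max\big\{24K(\phi(y)-\phi(x)),\ \langle A(x),y\rangle-4K\big\}.$$

The second entry lies in $[-5K,-3K]$, so $G(x,y)$ has the sign of $\phi(y)-\phi(x)$. This proves (A1) and (A2), and shows that $EP(G)=C\cap\{\phi=0\}$. In particular, $\Omega=\Sigma$.

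The function $G$ is weakly continuous in $x$, and continuous and convex in $y$. So (A4) and (A5) hold.

If $\|x-y\|+\|y-z\|\le1/(8\|\psi\|)$, all three values of $G$ in (A3) equal their first entries, and the left side of (A3) vanishes. For all other triples in $C$, the sum $D(y,x)+D(z,y)$ is bounded away from zero by (F2). Since $G$ is bounded, (A3) holds for some $c$.

**Step 5: the run.** At $(x_0,y_0)$ and $(y_0,z_0)$, the first entry of $G$ equals $-6K$. Near these pairs, $G$ therefore equals its second entry. By the choice of $A$, the first two subproblems return $y_0$ and $z_0$, and $\Delta_0^1\ge K>0$. For $n\ge1$ we have $G(x_n,\cdot)\ge0$. Both subproblems then return $x_n=z_n$, for any positive step size, and $\Delta_n^1=0$.

Since $Tz_n=\hat x_n$, the algorithm produces from $x_n$ the point $t_n$ of Step 2. By (3.13), $x_{n+1}\in C_n\cap Q_n$, and every $v\in C_n\cap Q_n$ satisfies

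$$\langle\nu_{n+1},v-x_{n+1}\rangle=\langle d_n,v-x_{n+1}\rangle+\langle\nu_n,v-x_n\rangle\ge0.$$

Hence $x_{n+1}=proj^f_{C_n\cap Q_n}x_0$, and by induction $(x_n)$ is the run. Step 2 gives $\Sigma\subset C_n$ for $n\ge1$. Finally, $\bar su\in Q_n$ because $\sigma(x_n)\le\bar s$. □

Condition (3.11) can always be arranged by selecting the $\omega_j$ successively from one or more weakly null sequences of unit vectors. Indeed, let $\varphi$ be a norming functional of $\omega_j$, and choose $\omega_{j+1}$ with $|\varphi(\omega_{j+1})|\le1/5$. The norm in (3.11) is then at least $\max\{1-6\theta/5,\,2\theta-1\}\ge1/4$.

**Theorem 3.11.** *Let $f$ satisfy Assumption 2.1 on a reflexive Banach space $E$. The following statements are equivalent.*

(a) *For every problem satisfying Assumption 2.2, every run of Algorithm 3.1 that retains a solution converges weakly to a point of $\Omega$.*

(b) *The product inequality (3.6) holds.*

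(c) *$f$ is asymptotically isotropic.*

*Statement (a) holds with strong convergence in place of weak convergence if and only if $\dim E<\infty$. Whenever either convergence statement fails, it fails with $N=M=1$, for any prescribed $\lambda_0$, $\mu$ and constant weights.*

*Proof.* Lemmas 3.6 and 3.7 give (c)⇒(b)⇒(a). In finite dimensions, (c) is automatic and weak convergence is strong. In infinite dimensions, choose any data satisfying (3.8) and any weakly null unit sequence in $Z$ satisfying (3.11). Proposition 3.10 gives a run that retains a solution and has no norm cluster point.

It remains to prove (a)⇒(c). Suppose that (c) fails, so that $\dim E=\infty$. By Lemma 2.4 and a translation of $E$, there are nontrivial weakly null sequences $w,w'$ with $\tau_w(0,1)=\tau_{w'}(0,1)$ and different derivatives at $(0,1)$. Denote these derivatives by $(\gamma,m)$ and $(\gamma',m')$, both in $E^*\times(0,\infty)$. We can choose a unit vector $u$ and $\rho_0>0$ with

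$$m'\rho_0\ne m\big(\rho_0+\langle\gamma'-\gamma,u\rangle\big). \tag{3.15}$$

By (F1), infinitely many points $x_0$ satisfy $\langle\gamma-\nabla f(x_0),u\rangle=\rho_0$. By strict convexity, at most one lies on $L=\mathbb Ru$. Choose one outside $L$, and use the notation introduced around (3.8). Subtracting norm null sequences, we may assume that $w_n,w_n'\in Z$. Put

$$\bar r=\operatorname{Lim}g(w_n)=\operatorname{Lim}g(w_n')>g(0),\qquad\bar s=m/\rho_0.$$

Then $\operatorname{Lim}\langle\nabla g(w_n),\bar su-w_n\rangle=0$. Hence $g(\bar su)=\bar r+\operatorname{Lim}D(\bar su,w_n)>\bar r$, and (3.8) holds.

On a set of indices belonging to the ultrafilter, both $\|w_n\|$ and $\|w_n'\|$ are bounded away from zero, and

$$w_n=Y\big(w_n/\|w_n\|,\,g(w_n),\,\sigma(w_n)\big).$$

Since $\operatorname{Lim}\sigma(w_n)=\bar s$, uniform continuity of $Y$ gives

$$\operatorname{Lim}\big\langle u^*,Y(w_n/\|w_n\|,\bar r,\bar s)\big\rangle=0.$$

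For the other sequence, write $Y(w_n'/\|w_n'\|,\bar r,\bar s)=\xi_nu+a_nw_n'$. Put $\xi=\operatorname{Lim}\xi_n$ and $a=\operatorname{Lim}a_n$. If $\xi=0$, then $\operatorname{Lim}g(aw_n')=\bar r$, which forces $a=1$. Passing to the limit in the horizon equation then gives

$$\bar s\,\langle\gamma'-\nabla f(x_0),u\rangle=m',$$

contrary to (3.15). Thus $\xi\ne0$.

Select the $\omega_j$ alternately from $(w_n/\|w_n\|)$ and $(w_n'/\|w_n'\|)$, using increasing indices from the set above. We can do so in such a way that (3.11) holds and $\langle u^*,Y(\omega_j,\bar r,\bar s)\rangle$ tends to $0$ for odd $j$ and to $\xi$ for even $j$. Proposition 3.10, with $\varepsilon=|\xi|/3$, gives a run that retains a solution and for which $\langle u^*,x_n\rangle$ does not converge. Hence (a) fails. □

The counterexamples use the full problem class of [13]. We do not claim that $G$ can be chosen monotone or that $T$ can be chosen nonexpansive in norm.

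## 4. Application to Classical Bregman Functions

We now evaluate the criterion of Theorem 3.11 in three standard settings.

**Corollary 4.1.** *Let $1<p,q<\infty$, let $E=\ell_p$, and let $f=\frac1q\|\cdot\|^q$. Then every run that retains a solution converges weakly.*

*Proof.* The space is uniformly convex and uniformly smooth, so Assumption 2.1 holds. For weakly null $(w_n)$ and $a>0$, we have $\|x+aw_n\|^p-\|x\|^p-a^p\|w_n\|^p\to0$. This implies (1.1). □

For $q\ne p$, the gradient of this function is not weakly sequentially continuous, so that hypothesis is not necessary. The next result shows that it is not sufficient either.

**Corollary 4.2.** *Let $\dim E=\infty$, and let $f$ satisfy Assumption 2.1 with $\nabla f$ weakly sequentially continuous. Then Theorem 3.11(a) holds if and only if there is $p>1$ such that*

$$D(aw_n,0)-a^pD(w_n,0)\to0\qquad\text{whenever }w_n\rightharpoonup0\text{ and }a>0. \tag{4.1}$$

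*In particular, let $f(x)=\sum_k\varphi(x_k)$ on $\ell_2$, where $\varphi\in C^2(\mathbb R)$, $\varphi(0)=\varphi'(0)=0$ and $0<\inf\varphi''\le\sup\varphi''<\infty$. Then (a) holds if and only if $\varphi$ is quadratic.*

*Proof.* Weak sequential continuity gives $\nabla_x\tau_w(x,a)=\nabla f(x)$. Hence

$$\tau_w(x,a)=f(x)+h_w(a),\qquad h_w(a)=\operatorname{Lim}D(aw_n,0).$$

So (4.1) implies Lemma 2.4(ii).

Conversely, assume isotropy. Fix a nontrivial weakly null $w$, and put $h=h_w$. For each integer $j\ge1$,

$$\operatorname{Lim}_{n_1}\cdots\operatorname{Lim}_{n_j}f\big(a(w_{n_1}+\dots+w_{n_j})\big)=f(0)+jh(a).$$

For each $n$, choose $n_1,\dots,n_j\ge n$ that realize this limit to within $1/n$ for the first $n$ positive rationals $a$ in a fixed enumeration. The resulting sums form a weakly null sequence $w'$ with $h_{w'}=jh$. By Lemma 2.4(ii), there is $\kappa_j$ with $jh(a)=h(\kappa_ja)$ for all $a\ge0$.

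It follows that $h^{-1}(rt)/h^{-1}(t)$ is independent of $t>0$ when $r$ is a positive integer. This extends to positive rationals and, by continuity, to all $r>0$. Thus $h^{-1}/h^{-1}(1)$ is continuous and multiplicative, so $h(a)=h(1)a^p$. Since $h'(0)=0$, we have $p>1$. By Lemma 2.4(ii), every $h_{w'}$ is homogeneous of this same degree. Applying this to subsequences gives (4.1).

The separable function in the statement is strongly convex, and its gradient is Lipschitz and weakly sequentially continuous. Testing (4.1) on the unit vectors and their negatives gives $\varphi(\pm a)=a^p\varphi(\pm1)$. As $\varphi''(0)>0$, this forces $p=2$ and $\varphi(t)=\varphi''(0)t^2/2$. The converse is immediate. □

For example, weak convergence can fail for $\varphi(t)=\frac12t^2+\varepsilon\log\cosh t$, however small $\varepsilon>0$ is. On $L^p$, no choice of function avoids the failure.

**Corollary 4.3.** *Let $E=L^p[0,1]$, with $1<p<\infty$ and $p\ne2$. For every $f$ satisfying Assumption 2.1, there is a problem with a run that retains a solution and does not converge weakly.*

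*Proof.* Suppose that $f$ is asymptotically isotropic. Fix a nontrivial weakly null sequence $e$, and put $\tau=\tau_e$. Let $w$ be weakly null, let $b\ge0$, and let $x\in E$. Choose $k(n)\ge n$ so that

$$f(v+w_n+be_{k(n)})-\tau(v+w_n,b)\to0\qquad\text{for }v\in\{0,x\}.$$

Apply Lemma 2.4(ii) to the weakly null sequence $(w_n+be_{k(n)})$. It gives a number $\Gamma_w(b)\ge0$ with

$$\operatorname{Lim}\tau(v+w_n,b)=\tau(v,\Gamma_w(b))\qquad\text{for }v\in\{0,x\}.$$

The case $v=0$ determines $\Gamma_w(b)$, so this number does not depend on $x$. Since $f=\tau(\cdot,0)$, iteration yields

$$\operatorname{Lim}_{n_1}\cdots\operatorname{Lim}_{n_k}f(w_{n_1}+\dots+w_{n_k})=\tau\big(0,\Gamma_w^k(0)\big), \tag{4.2}$$

where $\Gamma_w^k$ is the $k$-fold composition. The function $\tau$ is Lipschitz on bounded sets, and $\tau(0,\cdot)$ has a continuous inverse on $[f(0),\infty)$. Hence, for uniformly bounded sequences $w$, the functions $\Gamma_w$ are uniformly bounded and equicontinuous on bounded intervals.

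Take disjoint intervals $I_j\subset[0,1]$. Let $(r_{j,n})_n$ be the Rademacher system on $I_j$, normalized in $L^p$. Fix $k$, and put

$$t=k^{-(1/2+1/p)/2},\qquad w^j=(t\,r_{j,n})_n.$$

Choose $n(j)$ with

$$\big|\tau(t\,r_{j,n(j)},b)-\tau(0,\Gamma_{w^j}(b))\big|<1/j\qquad(0\le b\le j).$$

The sequence $w=(t\,r_{j,n(j)})_j$ is bounded and disjointly supported, hence weakly null. It satisfies $\Gamma_w=\operatorname{Lim}_j\Gamma_{w^j}$. By equicontinuity,

$$\tau\big(0,\Gamma_w^k(0)\big)=\operatorname{Lim}_j\tau\big(0,\Gamma_{w^j}^k(0)\big). \tag{4.3}$$

A sum of $k$ distinct terms of $w$ has norm $tk^{1/p}$. By Khintchine's inequality, a sum of $k$ distinct terms of $w^j$ has norm comparable to $tk^{1/2}$, with constants depending only on $p$. As $k\to\infty$, one of these quantities tends to zero and the other to infinity. By (4.2), one side of (4.3) tends to $f(0)$ and the other to infinity, a contradiction. Theorem 3.11 completes the proof. □

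## 5. Numerical Example

The following example can be computed exactly. It shows that the bound in Proposition 3.4 is sharp, and that some condition on the run is needed in Theorem 3.11.

**Example 5.1.** Let $E=C=\mathbb R$, $f(x)=x^2/2$, $N=M=1$, $T=I$, $x_0=0$, and

$$G(x,y)=c(x-1)(y-x).$$

This bifunction is monotone, (A3) holds with the constant $c$, and $\Omega=\{1\}$. Let $\lambda_0>1/c$ be arbitrary, and put $\theta_n=c\lambda_n$. For $x_n<1$, direct calculation gives

$$y_n-x_n=\theta_n(1-x_n),\qquad z_n-x_n=\theta_n(1-\theta_n)(1-x_n),\qquad\theta_{n+1}=\min\Big\{\theta_n,\ \mu\frac{1+\theta_n^2}{2\theta_n}\Big\}.$$

As long as $\theta_n\ge1$, we have $x_{n+1}=(x_n+t_n)/2\le x_n$ and $\theta_{n+1}\le\mu\theta_n$. Also $x_1<0$. Hence there is a first index $n$ with $\theta_n<1$, and at that index $x_n<0$ and $t_n>x_n$. The sets

$$Q_n=(-\infty,x_n],\qquad C_n=\big[(x_n+t_n)/2,\infty\big)$$

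are disjoint, so $x_{n+1}$ does not exist. Table 1 gives one instance.

TABLE 1. The run for $c=1$, $\lambda_0=2$, $\mu=1/2$ and weights $(1/2,1/2)$

| $n$ | $\lambda_n$ | $x_n$ | $y_n$ | $z_n$ | $C_n$ | $Q_n$ |
|---|---|---|---|---|---|---|
| 0 | $2$ | $0$ | $2$ | $-2$ | $(-\infty,-1/2]$ | $\mathbb R$ |
| 1 | $5/8$ | $-1/2$ | $7/16$ | $-19/128$ | $[-211/512,\infty)$ | $(-\infty,-1/2]$ |
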